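# A sharp count of the Koopman modes needed for data-driven output regulation of one-dimensional parabolic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how many Koopman modes are needed to regulate a boundary controlled linear parabolic system on an interval. The spatially varying coefficients are unknown and obey no a priori bound. The data are the $N$ dominant Koopman eigenvalues and modes of the unforced system, taken at both boundaries and at one interior point. The signal model and an interval of positive length for one scalar input gain are assumed known. Controllers are finite-dimensional, linear and time-invariant. Under the usual nonresonance condition, $N\ge C(1+\alpha)^{3/4}$ modes with errors up to $e^{-N}$ admit one output feedback regulator that achieves the decay rate $\alpha$ for every system consistent with the data. For large $\alpha$ and $N\le c\alpha^{3/4}$ no controller achieves this rate, even for exact data, although only $O(\alpha^{1/2})$ modes decay more slowly than required. The constants depend on the system generating the data, the gain interval and the signal model. If the interior component of the modes is omitted, no finite $N$ suffices to guarantee stabilization of an unstable system.

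## 1 Introduction

Koopman operator methods give access to the dominant eigenvalues and mode shapes of a distributed-parameter system from measurements alone [2]. Deutscher and Zimmer [1] used this for the robust output regulation of parabolic PDEs. They record an unforced trajectory at the two boundaries and at the interior point to be controlled, extract Koopman modes by Hankel-DMD, and recover the plant from two of these modes. This requires constant coefficients. For spatially varying coefficients they observe that identification needs infinitely many modes, and they leave this case for further research. Uniqueness results from infinite passive or spectral data can be found in [3, 4], and estimates for a potential from finitely many eigenvalues in [5].

Control may need less information than identification. Following [6], data are *informative* if one controller works for all systems that could have produced them. The amount of data needed to stabilize finite-dimensional systems is studied in [7]. For infinite-dimensional systems, Wakaiki [8] uses input-state data of infinite length, or of finite length together with structural knowledge of the unstable part. López-Montero [9] proves a fundamental lemma for continuous-time records with exciting inputs. Finite-dimensional controllers and regulators for parabolic PDEs with known coefficients are constructed in [10, 11]. None of these works decides whether finitely many unforced modes are informative when the coefficients are arbitrary functions, or how many are needed.

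In this paper both questions are answered for the sensor configuration of [1], for finite-dimensional LTI controllers, and with a known signal model and a known interval for the input gain. For each fixed nonresonant plant, the number of dominant modes needed to guarantee regulation at rate $\alpha$ is of exact order $\alpha^{3/4}$ as $\alpha\to\infty$. In terms of the eigenvalues $\lambda_0>\lambda_1>\cdots$, the threshold is

$$|\lambda_N|\asymp\sum_k\max(\lambda_k+\alpha,0).$$

The data therefore have to reach the *sum* of the distances by which eigenvalues must be shifted. The reason is that the unobserved modes can act like a time delay. With the interior sensor, $N$ modes leave a delay of order $N^{-2}$ undetermined. With the boundary sensors alone, they leave every delay possible.

Several classical ideas enter the proofs. Comparing the growth of an entire function with the density of the eigenvalues goes back to Hochstadt and Lieberman [12], and to Mochizuki and Trooshin [13] for interior data. Here this comparison is made with finitely many data and without coefficient bounds. The regulator uses approximate inversion and high gain in the spirit of [14]. The lower bound combines the three-spectra construction of [15, 16], a fixed point argument modelled on the one for spherical designs in [17], and the conformal mapping approach to gain and delay margins [18, 19].

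Section 2 states the problem and the main theorem, and Section 3 collects spectral facts. The unobserved modes are estimated in Section 4, and the regulator is designed in Section 5. Section 6 proves the lower bounds. A short example follows.

*Notation.* Dots and primes on the state denote derivatives in $t$ and $z$, and $\sqrt s$ is the principal root. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the reference plant $P$, on $z_0$, $b_\pm$ and on $D$, all introduced below. The same holds for constants implied by $O$ and $\asymp$.

## 2 Problem formulation

Consider the parabolic system

$$
\begin{aligned}
\dot x(z,t)&=\rho(z)x''(z,t)+a(z)x(z,t)+d_1(z,t),\\
x'(0,t)&=q_0x(0,t)+d_2(t),\\
x'(1,t)&=q_1x(1,t)+u(t)+d_3(t),\\
y(t)&=x(z_0,t)+d_4(t),\\
\eta(t)&=\operatorname{col}(x(0,t),x(1,t))+d_5(t)
\end{aligned}\tag{1}
$$

on $[0,1]$, with fixed $z_0\in(0,1)$. The class $\mathcal P$ consists of all real *plants* $P=(\rho,a,q_0,q_1)$ with $0<\rho\in C^2[0,1]$ and $a\in L_2(0,1)$. No bounds are imposed on these parameters.

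The reference $r$ and all disturbances, with $d_1(\cdot,t)\in L_2(0,1)$, are annihilated by $D(\mathrm d/\mathrm dt)$. Here $D$ is a known real monic polynomial of positive degree with roots on the imaginary axis. The tracking error is $e_y=y-r$.

Let $\lambda_0>\lambda_1>\cdots$ be the eigenvalues of the plant and $\phi_k$ its eigenfunctions. If $D(\lambda_k)\ne0$, the Koopman mode of $(y,\eta)$ for $\lambda_k$ is $(\phi_k(z_0),\phi_k(0),\phi_k(1))$, whatever the disturbance input locations are [1]. An unforced trajectory gives it only up to a factor, so the normalization $\phi_k(0)=1$ is used. The *data of order $N$* are

$$\lambda_k,\quad \phi_k(z_0),\quad \phi_k(1),\qquad k=0,\dots,N-1.\tag{2}$$

These numbers are taken as given. Their extraction from samples is discussed in [1].

The *input gain* $b(P)>0$ is the residue at $\lambda_0$ of the transfer function from $u$ to $x(0)$. Unforced data contain no information on it (see Remark 2). It is therefore assumed to lie in a known interval $[b_-,b_+]$, where $0<b_-<b_+<\infty$ are arbitrary.

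Fix a reference plant $P$ with $b(P)\in[b_-,b_+]$, and define:

- $\mathcal C_N^\varepsilon$, the set of all $\tilde P\in\mathcal P$ with $b(\tilde P)\in[b_-,b_+]$ whose data (2) differ from those of $P$ by at most $\varepsilon$ in each entry;
- $\mathcal C_N^\partial$, the set of all $\tilde P\in\mathcal P$ with $b(\tilde P)\in[b_-,b_+]$ that have the same $\lambda_k$ and $\phi_k(1)$ as $P$ for $k<N$.

A *controller* is a real finite-dimensional LTI system with inputs $\eta,y,r$ and output $u$. It *achieves the rate $\alpha$* if the closed-loop spectrum lies in $\operatorname{Re}s<-\alpha$. It *regulates at rate $\alpha$* if, in addition, $e^{\alpha t}e_y(t)\to0$ for all initial states, disturbances and references. The plant is *nonresonant* if $D(0)\neq0$, or if the solution of $\rho\phi''+a\phi=0$, $\phi(0)=1$, $\phi'(0)=q_0$, does not vanish at $z_0$.

**Theorem 1 (Number of Koopman modes).** *For every $P\in\mathcal P$ and all $b_\pm$, $D$ as above there are $c,C,\alpha_0>0$ with the following properties.*

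*(a) Let $P$ be nonresonant, $\alpha\ge0$, $N\ge C(1+\alpha)^{3/4}$ and $\varepsilon=e^{-N}$. Then one controller of order at most $C(1+\alpha)^{3/2}$ regulates every plant in $\mathcal C_N^\varepsilon$ at rate $\alpha$.*

*(b) Let $\alpha\ge\alpha_0$ and $N\le c\alpha^{3/4}$. Then no controller achieves the rate $\alpha$ for all plants in $\mathcal C_N^0$.*

*(c) Let $\alpha>-\lambda_0$ and let $N$ be arbitrary. Then no controller achieves the rate $\alpha$ for all plants in $\mathcal C_N^\partial$, even if it uses all three sensors.*

**Remark 1.** If $P$ is the true plant, the theorem says when its data are informative. One may also take for $P$ any model fitted to the data. The regulator in (a) is computed from this model, and it works for the true plant however far apart the coefficients of the two are.

Replacing $a$ by $a+M$ shifts the spectrum by $M$, and nonresonance is automatic for $D=s^2+1$. Hence the stabilization of $(\rho,a+M,q_0,q_1)$ needs order $M^{3/4}$ modes as $M\to\infty$, while only order $M^{1/2}$ modes are unstable. ◁

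## 3 Koopman modes and characteristic functions

Let $\phi(z,s)$ and $\psi(z,s)$ solve $\rho h''+ah=sh$ with $\phi(0,s)=1$, $\phi'(0,s)=q_0$ and $\psi(1,s)=1$, $\psi'(1,s)=q_1$. The *characteristic functions* are

$$f(s)=\phi(z_0,s),\qquad g(s)=\psi(z_0,s),\qquad \Delta(s)=\phi'(1,s)-q_1\phi(1,s).$$

The transfer function from $u$ to $x(z)$ is $\phi(z,s)/\Delta(s)$, and

$$\Delta(\lambda_k)=0,\qquad \phi_k(z_0)=f(\lambda_k)=\phi_k(1)g(\lambda_k),\qquad b=1/\Delta'(\lambda_0).$$

The following facts are standard [20, Ch. 1]. The three functions are entire of order $1/2$ and have simple real zeros. Put $L_0=\int_0^{z_0}\rho^{-1/2}$, $L_1=\int_{z_0}^1\rho^{-1/2}$ and $L=L_0+L_1$. With positive constants $c_f,c_\Delta$,

$$
\begin{aligned}
f(s)&=c_f\cosh(L_0\sqrt s)+O\big(|s|^{-1/2}e^{L_0\operatorname{Re}\sqrt s}\big),\\
\Delta(s)&=c_\Delta\sqrt s\sinh(L\sqrt s)+O\big(e^{L\operatorname{Re}\sqrt s}\big).
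\end{aligned}\tag{3}
$$

The zeros are $-(\pi(j+\frac12)/L_0)^2+O(1)$ and $\lambda_k=-(\pi k/L)^2+O(1)$, respectively. The function $g$ behaves like $f$, with $L_1$ in place of $L_0$. Moreover $|\phi_k(1)|\asymp|\Delta'(\lambda_k)|\asymp1$, and

$$|f(s)|\ge c\,e^{L_0\operatorname{Re}\sqrt s}\min\Big(1,\frac{\operatorname{dist}(s,f^{-1}(0))}{\sqrt{1+|s|}}\Big).\tag{4}$$

The bound (4) also holds for $(g,L_1)$ and $(\Delta,L)$.

The Weyl functions $m_-=\phi'(z_0,\cdot)/f$ and $m_+=-\psi'(z_0,\cdot)/g$ are Herglotz functions, so they increase between their poles. Since $\Delta$ is the Wronskian of $\phi$ and $\psi$, one has $\Delta/(fg)=m_-+m_+$. The zeros $\mu_0\ge\mu_1\ge\cdots$ of $fg$, listed with multiplicity, therefore satisfy

$$\lambda_0>\mu_0,\qquad \mu_{k-1}>\lambda_k>\mu_k\ \ \text{or}\ \ \mu_{k-1}=\lambda_k=\mu_k\quad(k\ge1).\tag{5}$$

For $r=0$, write a controller as $u=-(Q_0\eta_1+Q_1y+Q_2\eta_2)/Q$. Here $Q$ is its characteristic polynomial and $\deg Q_i\le\deg Q$.

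**Lemma 1 (Closed loop).** *The closed loop generates an analytic semigroup, and its spectrum is the zero set of*

$$\chi=Q\Delta+Q_0+Q_1f+Q_2\,\phi(1,\cdot).\tag{6}$$

*If the controller contains the internal model $D(\mathrm d/\mathrm dt)\varpi=e_y$ and achieves the rate $\alpha\ge0$, then it regulates at rate $\alpha$.*

*Proof.* Use the weight $1/\rho$ in $L_2$. For every $\delta>0$ one has $\|h\|_\infty^2\le\delta\|h'\|_{L_2}^2+C_\delta\|h\|_{L_2}^2$. So the closed loop is defined by a closed sectorial form on the product of $H^1(0,1)$ and the controller state space. This gives analyticity and a compact resolvent. The PDE component of an eigenvector is a multiple of $\phi(\cdot,s)$, and (6) is the determinant of the remaining linear equations.

Since $\chi$ does not vanish at the roots of $D$, the forced closed loop has a particular solution annihilated by $D(\mathrm d/\mathrm dt)$. For this solution $e_y=D(\mathrm d/\mathrm dt)\varpi=0$. By analyticity, every other solution approaches it faster than $e^{-\alpha t}$ in the graph norm, which controls point values. □

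The remaining arguments concern only the zeros of (6). A common shift of $s$ in plants and controllers changes neither the modes nor $b$. Hence, in Sections 4–6 and in the Appendix it is assumed that $\lambda_0=-2$. This changes $\alpha$ by a constant and translates the roots of $D$. Nonresonance means that $f\ne0$ at these roots.

Let $n_F(t)$ be the number of zeros of $F$ in $[-t,0]$. By (5),

$$0\le n_\Delta-n_f-n_g\le1.\tag{7}$$

For $F=f,g,\Delta$ and their subproducts, Hadamard's factorization gives

$$\log\frac{F(s)}{F(0)}=\int_0^\infty n_F(t)\varkappa(s,t)\,\mathrm dt,\qquad \varkappa(s,t)=\frac{s}{t(t+s)}.\tag{8}$$

## 4 Data-driven enclosure of the unobserved modes

A tilde marks quantities of a plant $\tilde P\in\mathcal C_N^\varepsilon$, where $\varepsilon=e^{-N}$. For $\tilde P$ only the data, (5), (7) and (8) are used, because the constants in (3) and (4) are not uniform on $\mathcal C_N^\varepsilon$. Put

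$$T(s)=\prod_{k\ge N}\Big(1-\frac{s}{\lambda_k}\Big),\qquad Y=\log\frac{\tilde T}{T},\qquad Y(0)=0.$$

**Theorem 2 (Enclosure).** *For all sufficiently large $N$ and all $\tilde P\in\mathcal C_N^\varepsilon$,*

$$|\tilde f(s)-f(s)|\le e^{-cN},\qquad |Y(s)|\le\frac{C|s|}{N^2}\qquad\text{for }|s|\le cN^2,\tag{9}$$

$$|Y(s)|\le C\log\Big(2+\frac{|s|}{N^2}\Big)+\frac{C|s|^2}{N^6}\qquad\text{for }|s|\le cN^4,\ |\arg s|\le\frac{2\pi}3.\tag{10}$$

*Proof.* Let $\Lambda=|\lambda_{N-2}|\asymp N^2$.

*Step 1: Counting zeros.* With $\theta=L_0/L\in(0,1)$, (3) gives $f(\lambda_k)=c_f\cos(\pi k\theta)+O(1/k)$. Call $k$ *good* if $|\cos\pi k\theta|\ge\frac14\sin\pi\theta$. By the addition theorem, both neighbours of a bad index are good, and their cosines have opposite signs. There is a fixed $k_0$ such that, for good $k\in[k_0,N)$, both $f(\lambda_k)$ and $\tilde f(\tilde\lambda_k)$ have the sign of this cosine.

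Let $k<k'$ be successive good indices in this range. By (5), $\tilde f\tilde g$ has exactly $k'-k$ zeros in $(\tilde\lambda_{k'},\tilde\lambda_k)$. If $k'-k=1$, the signs decide whether this zero belongs to $\tilde f$. If $k'-k=2$, the signs are opposite, so exactly one of the two belongs to $\tilde f$. The same rule applies to $f$. Hence

$$|n_{\tilde f}(t)-n_f(t)|\le C,\qquad 0\le t\le\Lambda.\tag{11}$$

*Step 2: An a priori bound.* Let $-\tilde\nu_0>-\tilde\nu_1>\cdots$ be the zeros of $\tilde f$, and put $S=\sum_{\tilde\nu_j>\Lambda}1/\tilde\nu_j$. By (5), $\tilde\nu_j\ge|\tilde\lambda_j|\ge1$. In particular $\sum_{\tilde\nu_j\le\Lambda}1/\tilde\nu_j\le C$.

Since $\theta<1$, (11) provides a fixed $J$ such that $\tilde f$ has fewer than $J$ zeros in $[\lambda_J,0]$. So one of $\tilde\lambda_0,\dots,\tilde\lambda_{J-1}$, say $-t_1$, has distance at least $c$ from all zeros of $\tilde f$. Use $1-v\ge e^{-2v}$ for $0\le v\le\frac12$ in the product for $\tilde f$. This gives

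$$C\ge|\tilde f(-t_1)|\ge c\tilde f(0)e^{-2t_1S}.$$

Next let $-t_2=\tilde\lambda_k$ for a good $k\in\{N-4,N-3\}$. Then

$$c\le|\tilde f(-t_2)|\le\tilde f(0)\,e^{-t_2S}\prod_{j<N}\Big(1+\frac{t_2}{|\tilde\lambda_j|}\Big)\le\tilde f(0)e^{CN-t_2S}.$$

As $t_1\le C$ and $t_2\asymp N^2$, it follows that $S\le C/N$ and $\tilde f(0)\le C$.

*Step 3: Exponential closeness.* Apply (8) to $\tilde f$ and $f$ for $|s|\le\Lambda/2$, $|\operatorname{Im}s|\ge1$. By (11) and $|\varkappa|\le1/t+1/|t+s|$, the range $t\le\Lambda$ contributes $O(\log N)$ to the difference. The range $t>\Lambda$ contributes $O(|s|/N)$, because $\int_\Lambda^\infty n_{\tilde f}\,t^{-2}\mathrm dt=n_{\tilde f}(\Lambda)/\Lambda+S$, and similarly for $f$. Since the zeros are real, $|\tilde f|$ increases with $|\operatorname{Im}s|$. Therefore

$$|\tilde f(s)|\le N^Ce^{L_0\operatorname{Re}\sqrt s+C|s|/N},\qquad|s|\le\Lambda/3.\tag{12}$$

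Let $E=\tilde f-f$ and $r_1=(\pi(\lfloor\beta N\rfloor+\frac12)/L)^2$, with a small $\beta>0$. The data, (12) and Cauchy's estimate for $\tilde f'$ give $|E(\lambda_k)|\le e^{-N/2}$ for $|\lambda_k|<r_1$. The function

$$U(s)=\frac{E(s)}{\Delta(s)}-\sum_{|\lambda_k|<r_1}\frac{E(\lambda_k)}{\Delta'(\lambda_k)(s-\lambda_k)}$$

is holomorphic for $|s|\le r_1$. On the circle $|s|=r_1$, (4) and (12) give

$$\log|U|\le C\log N+C\beta^2N-L_1\operatorname{Re}\sqrt s.$$

The mean of $\operatorname{Re}\sqrt s\ge0$ over this circle is $2\sqrt{r_1}/\pi$. For points with $|s|\le r_1/2$ the Poisson kernel is at least $1/3$. By subharmonicity,

$$\log|U(s)|\le C\log N+(C\beta^2-c\beta)N,\qquad|s|\le r_1/2,$$

with constants independent of $\beta$. Fix $\beta$ such that the bracket is negative. On this disc, $|\Delta(s)|$ and $|\Delta(s)/(s-\lambda_k)|$ are at most $N^Ce^{L\sqrt{|s|}}$. Solving for $E$ thus gives $|E|\le e^{-cN}$ on a smaller disc $|s|\le cN^2$.

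The relation $f(\lambda_k)=\phi_k(1)g(\lambda_k)$ implies $|\tilde g(\tilde\lambda_k)-g(\lambda_k)|\le C\varepsilon$ for $k<N$. Hence Steps 1–3 also apply to $g$.

*Step 4: Removing the first zeros.* Choose $r_0\asymp N^2$, at most half the radius of these discs, such that $-r_0$ has distance at least $1$ from all $\mu_k$. By (4) and Rouché's theorem, the zeros of $\tilde f,\tilde g$ in $|s|<r_0$ are in bijection with those of $f,g$, at distances at most $e^{-cN}$. Put

$$\Phi(s)=\prod_{\mu_k<-r_0}\Big(1-\frac{s}{\mu_k}\Big),\qquad Z=\log\frac{\tilde\Phi}{\Phi},\qquad Z(0)=0.$$

Then $\tilde\Phi/\Phi=1+O(e^{-cN})$ on $|s|=r_0$. By the maximum principle this also holds inside. Hence

$$|Z(s)|+|Z'(s)|\le e^{-cN},\qquad|s|\le r_0/2.\tag{13}$$

*Step 5: Continuation from $N^2$ to $N^4$.* Write $Z'=\tilde\ell-\ell$ with $\ell(s)=\sum_{\mu_k<-r_0}(s-\mu_k)^{-1}$. Let $R=\delta N^2$ with a small $\delta>0$, and let $\ell_*=\ell(R^2)+\tilde\ell(R^2)$. For large $N$ one has $\ell(R^2)\asymp1/R$.

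Substitute $s=w^{-2}$ with $\operatorname{Re}w\ge1/(2R)$, so that $|s|\le4R^2$. For every $\mu<0$,

$$|s-\mu|\ge(|s|+|\mu|)\frac{\operatorname{Re}w}{|w|}\ge\frac{R^2+|\mu|}{8R^3|w|^3}.$$

Thus $G(w)=Z'(w^{-2})/(8\ell_*R^3w^3)$ is bounded by $1$ on this half-plane. On the arc $|w|=w_0:=\sqrt{2/r_0}\asymp1/N$, (13) gives $|G|\le e^{-cN}$. For a small $c_1>0$ independent of $\delta$, the function $G(w)\exp(c_1N^2(w-1/(2R)))$ is therefore bounded by $1$ on the boundary of the region $\operatorname{Re}w\ge1/(2R)$, $|w|\le w_0$. In this region the maximum principle yields

$$|Z'(w^{-2})|\le8\ell_*(R|w|)^3\exp\Big(-c_1N^2\Big(\operatorname{Re}w-\frac1{2R}\Big)\Big).\tag{14}$$

Fix $\delta$ with $8e^{-c_1/(2\delta)}\le\frac12$ and take $w=1/R$. Then $|\tilde\ell(R^2)-\ell(R^2)|\le\ell_*/2$, and so $\ell_*\le4\ell(R^2)\le C/R$.

Now let $r_0/2\le|s|\le R^2/4$ and $|\arg s|\le2\pi/3$. Then $\operatorname{Re}w-1/(2R)\ge|w|/4$, and (14) gives

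$$|Z'(s)|\le CR^{-1}(R|w|)^3e^{-cR|w|}\le C|s|/R^3.$$

Radial integration and (13) show $|Z(s)|\le e^{-cN}+C|s|^2/N^6$.

*Step 6: Passing to $\Delta$.* By (8),

$$Y-Z=\int_0^\infty(n_{\tilde T}-n_T-n_{\tilde\Phi}+n_\Phi)\,\varkappa\,\mathrm dt.$$

The bracket vanishes for $t\le r_0$. For $t>r_0$ it is uniformly bounded by (7), since $n_{\tilde\Phi}-n_\Phi=n_{\tilde f\tilde g}-n_{fg}$ and $n_{\tilde T}-n_T=n_{\tilde\Delta}-n_\Delta+O(1)$. The integral $\int_{r_0}^\infty|\varkappa|\,\mathrm dt$ is at most $2|s|/r_0$ for $|s|\le r_0/2$. It is at most $2\log(1+|s|/r_0)$ for $|\arg s|\le2\pi/3$. Together with (13) and Step 5, this proves (9) and (10). □

## 5 Robust regulator design

This section proves Theorem 1(a). It is enough to treat large rates of the form $\alpha=(\pi(j+\frac12)/L)^2$, $j\in\mathbb N$. For these, $\delta_k:=|\lambda_k+\alpha|\ge1$ and $|\Delta(-\alpha)|\ge c$. The sets $\mathcal C_N^{\varepsilon}$ with $\varepsilon=e^{-N}$ decrease with $N$, so one value of $N$ suffices. Put

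$$N=\lceil C_*\alpha^{3/4}\rceil,\qquad\Omega=C_\Omega\alpha^{3/2},\qquad p=s+\alpha.$$

An integer $m$ and the constants $C_\Omega$ and $C_*\ge1$ are chosen large, in this order. Afterwards $\alpha$ is taken large. Note that $\alpha\le N^{4/3}$.

### 5.1 The regulator

Factor $\Delta=B\Delta_+$, and likewise $\tilde\Delta=\tilde B\tilde\Delta_+$, where

$$B=\prod_{\lambda_k>-\alpha}\frac{p-\delta_k}{p+\delta_k},\qquad\Delta_+=|\Delta(-\alpha)|\prod_{k\ge0}\Big(1+\frac p{\delta_k}\Big).$$

Similarly, let $D=B_DD_+$ with $D_+(s)=\prod_\sigma(s+2\alpha+\bar\sigma)$, where $\sigma$ runs over the roots of $D$ with multiplicity.

Let $\Delta_N$ be the polynomial obtained from $\Delta_+$ by keeping the factors with $k<N^2$. Let $f_N$ be the Taylor polynomial of $f$ of degree $N$ at $0$. Define

$$F_0=\Big(1+\frac p{N^4}\Big)^{-mN^2}\Big(1+\frac p{N^2}\Big)^{-m},\qquad F_1=\Big(1+\frac p{N^2}\Big)^{-mN},$$

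$$W=\frac{\Omega\,\Delta_NF_0}{(p+1)B_D}.$$

Let $v$ be the polynomial of degree less than $\deg D$ that interpolates $DW/(F_1f_N)$ at the roots of $D$, with multiplicity. It is real, and it exists for large $N$ by nonresonance. The regulator is

$$u=-K_0\,\eta_1-K_1\,e_y,\qquad K_1=\frac{vF_1}{D},\qquad K_0=W-K_1f_N.\tag{15}$$

Both transfer functions are strictly proper. By the choice of $v$, the only possible poles of $K_0$ are $p=-1$, $-N^2$ and $-N^4$. Realize $K_0$ minimally, and realize $K_1$ as the internal model of Lemma 1 followed by $F_1$. The total order is $O(N^2)=O(\alpha^{3/2})$.

### 5.2 Stability and output regulation

**Lemma 2 (Model mismatch).** *For $m$ large and every $\tilde P\in\mathcal C_N^\varepsilon$, the function $\tilde R=\Delta_NF_0/\tilde\Delta_+$ satisfies $|\tilde R|\le\Gamma$ on $\operatorname{Re}p\ge0$. Moreover,*

$$\tilde R=\tilde\gamma+O\big((|p|+\alpha)/N^2\big)\qquad\text{for }\operatorname{Re}p\ge0,\ |p|\le cN^2,$$

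*with a real number $\tilde\gamma\ge\gamma_0$. The constants $\Gamma,\gamma_0>0$ are independent of $\tilde P$, $N$ and $\alpha$.*

*Proof.* Write $\Delta=\kappa\prod_{k<N}(s-\lambda_k)\,T$, and similarly for $\tilde\Delta$. Comparing $\Delta'(\lambda_0)$ with $\tilde\Delta'(\tilde\lambda_0)$ and using (9) gives $\tilde\gamma:=\kappa/\tilde\kappa=(1+o(1))\tilde b/b\asymp1$. Hence, on $\operatorname{Re}p\ge0$,

$$\Delta_+/\tilde\Delta_+=\tilde\gamma\,(1+O(N\varepsilon))\,e^{-Y}.\tag{16}$$

The factors $F_0$ and $\Delta_N/\Delta_+$ have modulus at most $1$, and both equal $1+O(|p|/N^2)$. With (9), this proves both claims for $|p|\le cN^2$.

For $cN^2\le|p|\le cN^4$ the estimate (10) applies, while

$$|F_0|\le e^{-m|p|^2/(4N^6)}\big(1+|p|^2/N^4\big)^{-m/2}.$$

So $|F_0e^{-Y}|\le1$ for large $m$.

For $|p|\ge cN^4$, drop from $\tilde\Delta_+$ all factors with $k\ge N$, which have modulus at least $1$. By (16) at $p=0$,

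$$\Big|\frac{\Delta_N}{\tilde\Delta_+}\Big|\le C\prod_{N\le k<N^2}\Big(1+\frac{|p|}{\delta_k}\Big)\le e^{CN^2}\Big(1+\frac{|p|}{N^4}\Big)^{N^2}.$$

For large $m$ this is compensated by $|F_0|\le(1+|p|^2/N^8)^{-mN^2/2}$. □

*Proof of Theorem 1(a).* By Lemma 1 and (15), it suffices to show that

$$
B_D(\tilde\Delta+K_0+K_1\tilde f)=\tilde\Delta_+\Big(B_D\tilde B+\frac{\Omega\tilde R}{p+1}\Big)+\frac{v}{D_+}F_1(\tilde f-f_N)\tag{17}
$$

has no zeros in $\operatorname{Re}p\ge0$.

Consider the bracket first. The Blaschke product $B_D\tilde B$ has modulus at most $1$. It has $O(\sqrt\alpha)$ zeros, all with $|p|=O(\alpha)$. Hence $|B_D\tilde B-1|\le C\alpha^{3/2}/|p|$ for $|p|\ge C\alpha$. Choose $C_\Omega$ such that this bound is at most $\frac18$ whenever $|p+1|\ge\gamma_0\Omega/4$. Then choose $C_*$ such that $\Omega/N^2$ is small. There are three cases.

- If $|p+1|\le\gamma_0\Omega/4$, then $|\tilde R|\ge\gamma_0/2$. The second term in the bracket has modulus at least $2$.
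- If $\gamma_0\Omega/4\le|p+1|\le2\Gamma\Omega$, the second term is $\Omega\tilde\gamma/(p+1)+O(\Omega/N^2)$. Its real part is at least $-\frac18$.
- For all remaining $p$, the second term has modulus at most $\frac12$.

In every case the bracket has modulus at least $\frac38$.

It remains to bound the last term of (17). By (16) at $p=0$,

$$|\tilde\Delta_+(s)|\ge c\,|\tilde T(s)/\tilde T(-\alpha)|\ge c.$$

Since $\tilde\nu_j\ge|\tilde\lambda_j|$, one has $|1+s/\tilde\nu_j|\le|1+p/\tilde\delta_j|$ for $j\ge N$. Therefore

$$|\tilde f(s)|\le C\prod_{j<N}\Big(1+\frac{|s|}{|\tilde\lambda_j|}\Big)\Big|\frac{\tilde T(s)}{\tilde T(-\alpha)}\Big|\le e^{CN}\Big(1+\frac{|s|}{N^2}\Big)^N|\tilde\Delta_+(s)|.$$

Cauchy's estimates on $|s|=N^2$ give $|f_N(s)|\le e^{CN}(1+|s|/N^2)^N$ for all $s$, and $|f-f_N|\le e^{-cN}$ for $|s|\le cN^2$. Use (9) on this disc and the decay of $F_1$ outside it. For large $m$ the result is

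$$|F_1(\tilde f-f_N)|\le e^{-cN}|\tilde\Delta_+|,\qquad\operatorname{Re}p\ge0.$$

On a fixed neighbourhood of the roots of $D$ one has

$$|f_N|\ge c,\qquad|F_1|^{-1}\le e^{2m\alpha/N},\qquad|\Delta_N|\le e^{C\sqrt\alpha\log\alpha}.$$

Since $\alpha\le N^{4/3}$, Cauchy's estimates bound the coefficients of $v$ by $e^{CN^{3/4}}$. The same kind of bound follows for $|v/D_+|$ on $\operatorname{Re}p\ge0$. So the last term of (17) has modulus at most $|\tilde\Delta_+|/8$ for large $\alpha$, and (17) has no zeros there. □

## 6 Lower bounds

### 6.1 An inverse Sturm-Liouville problem

The following special case of the Gelfand–Levitan theorem is used [20, Sec. 1.5]. Consider $h''+ah=sh$ on a bounded interval, with real $a\in L_2$, a Robin condition at one end and a Dirichlet condition at the other. Let $s_j$ be the eigenvalues. Let $\mathcal N_j$ be the squared $L_2$-norms of the eigenfunctions that equal $1$ at the Robin end. Suppose that $\tilde s_j$ are distinct real numbers with $\tilde s_j=s_j$ for large $j$, and that $0<\tilde{\mathcal N}_j=\mathcal N_j(1+O(j^{-2}))$. Then these are the data of another such problem on the same interval.

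**Lemma 3 (Realization).** *Let $f,g,\Delta$ belong to a plant in $\mathcal P$. Let $E_f,E_g,E_\Delta$ be real rational functions with finite positive limits at infinity. Assume that $\tilde f=E_ff$, $\tilde g=E_gg$ and $\tilde\Delta=E_\Delta\Delta$ are entire, have simple real zeros and satisfy (5). Then they are the characteristic functions of a plant in $\mathcal P$, which can be chosen such that*

$$\tilde\phi(1,\lambda)=\phi(1,\lambda)\,E_f(\lambda)/E_g(\lambda)\tag{18}$$

*at every common eigenvalue $\lambda$ where $E_f$ and $E_g$ are finite and nonzero.*

*Proof.* Let $\zeta$ be an increasing $C^3$-diffeomorphism. The Liouville substitution $X(\zeta(z))=\sqrt{\zeta'(z)}\,x(z)$ preserves the form of the eigenvalue problem and replaces $\rho$ by $\rho\zeta'^2$. It multiplies $f$, $g$ and $\Delta$ by

$$\sqrt{\zeta'(z_0)/\zeta'(0)},\qquad\sqrt{\zeta'(z_0)/\zeta'(1)},\qquad1/\sqrt{\zeta'(0)\zeta'(1)},$$

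respectively, and it is compatible with (18). These three factors can be prescribed independently, along with the images of $0,z_0,1$. Hence it suffices to treat $\rho\equiv1$ on $[0,L]$, with sensor position $L_0$ and $E_f=E_g=E_\Delta=1$ at infinity.

By (5), $\tilde\Delta/(\tilde f\tilde g)$ is a Herglotz function, so its residues are negative. Assign the residue at a zero of $\tilde f$ to the left subinterval, and the residue at a zero of $\tilde g$ to the right one. At a common zero, split it in the original ratio if the point was a common zero of $f$ and $g$, and equally otherwise. Far out, each assigned residue is the original one times $E_\Delta/(E_fE_g)=1+O(1/s)$.

The residue of $m_-$ at $s_j$ is $-\mathcal N_j/f'(s_j)^2$. The Gelfand–Levitan theorem therefore provides a left problem with characteristic function $\tilde f$ and the assigned residues. Here the characteristic function is identified by its zeros and by (3). The right problem is obtained in the same way.

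The Herglotz functions $\tilde m_-+\tilde m_+$ and $\tilde\Delta/(\tilde f\tilde g)$ have the same poles and residues, so their difference is affine. Both equal $2\sqrt s+o(1)$ as $s\to+\infty$, so they coincide. Joining the two problems gives the plant.

If $f(\lambda)\neq0$, (18) follows from $\phi(1,\lambda)=f(\lambda)/g(\lambda)$. At a common zero of $f$ and $g$,

$$\phi(1,\lambda)=-\frac{f'(\lambda)\operatorname{res}_\lambda m_-}{g'(\lambda)\operatorname{res}_\lambda m_+},$$

and the ratio of the residues has been preserved. □

**Remark 2.** The choice $E_f=E_g=1$, $E_\Delta=\gamma>0$ leaves all Koopman eigenvalues and modes unchanged and divides $b$ by $\gamma$. This is why an interval for $b$ is part of the problem formulation. ◁

### 6.2 Delays hidden from the data

The next lemma, proved in the Appendix, shows that the zeros of $g$ can mask a delay at the data points.

**Lemma 4 (Masking a delay).** *There is $c>0$ such that the following holds for large $N$ and $\tau=c/N^2$. By moving finitely many zeros of $g$ along the real axis and multiplying by a positive constant, one obtains a function $Eg$ with*

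$$E(\lambda_k)e^{\tau\lambda_k}=1,\qquad k<N.$$

*At least $N$ unmoved zeros of $g$ lie below $\lambda_{N+1}$ and above all old and new positions of the moved zeros.*

Let $\mathcal C$ be $\mathcal C_N^0$ or $\mathcal C_N^\partial$, with $N\ge1$. It is said to *hide the delay $\tau$* if it contains a sequence of plants $P_i$ such that:

1. $f_i(0)$ is bounded, and $\liminf_{i}g_i(\sigma)/g_i(0)\ge e^{\tau\sigma}$ for every $\sigma>0$;
2. for some $k\ge N$, the zero $\mu_k$ of $f_ig_i$ is a zero of $g_i$ but not of $f_i$.

**Lemma 5 (Hidden delays).** *For large $N$ the set $\mathcal C_N^0$ hides the delay $c/N^2$. For every $N\ge1$ the set $\mathcal C_N^\partial$ hides every delay $\tau>0$.*

*Proof.* Let $-\nu_j$ be the zeros of $g$. For large $i$, move the $\lfloor\tau\nu_i\rfloor$ zeros following $-\nu_i$ to distinct points of $(-\nu_i-1,-\nu_i)$. Normalized to $1$ at $s=0$, the corresponding rational multiplier converges locally uniformly to $e^{\tau s}$. Indeed, the reciprocal moduli of the new zeros tend to zero uniformly and their sum tends to $\tau$, while $\sum_{j>i}1/\nu_j\to0$.

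For $\mathcal C_N^0$, keep $f$ and apply this clustering to the function $Eg$ of Lemma 4. Choose the cluster points off the zeros of $f$. Separate any multiple zeros by displacements that tend to zero with $i$. The total multiplier of $g$ then tends to $1$ at $\lambda_0,\dots,\lambda_{N-1}$.

The remaining error is removed by adjusting a constant factor and $N-1$ of the unmoved zeros from Lemma 4. For the logarithms of the $N$ values, the Jacobian with respect to these parameters has the columns $(1)_k$ and $(1/(\lambda_k+\nu_j))_k$. It is invertible, because a nontrivial combination of $1$ and $N-1$ functions $1/(s+\nu_j)$ has at most $N-1$ zeros. By the inverse function theorem, an adjustment tending to zero makes the multiplier exactly $1$ at all $N$ points.

All changes take place below $\lambda_{N+1}$, so $\mu_0,\dots,\mu_N$ are unchanged. Keep $\lambda_k$ for $k\le N$ and for all large $k$. Choose the other eigenvalues according to (5), and scale $\Delta_i$ so that $b(P_i)=b_+$. Lemma 3 gives plants $P_i\in\mathcal C_N^0$. Since $g_i\to e^{\tau s}Eg$ and $Eg$ is positive and increasing on $[0,\infty)$, property 1 holds. The cluster points give property 2.

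For $\mathcal C_N^\partial$, apply the clustering with the same $\tau$ to both $f$ and $g$, keeping the new zeros of $g_i$ off the zeros of $f_i$. The ratio of the two multipliers tends to $1$. Adjust a constant and $N-1$ fixed zeros of $g$ below $\lambda_{N+1}$ to make this ratio exactly $1$ at $\lambda_0,\dots,\lambda_{N-1}$. By (18) the values $\phi_k(1)$ are preserved. The rest of the argument is the same. □

### 6.3 Limitation of the achievable rate

**Lemma 6 (Delay and slow eigenvalues).** *Let $\mathcal C$ hide the delay $\tau$, and let one controller achieve a rate $\alpha>-\lambda_0$ for all plants in $\mathcal C$. Then*

$$\sum_{k<N}\max(\lambda_k+\alpha,0)\le C/\tau,$$

*where $C$ depends only on $b_+/b_-$.*

*Proof.* It is first shown that $Q_2\equiv0$ in (6). Fix one plant $P_i$ and the index $k$ from property 2. Move its $k$-th eigenvalue to $\mu_k+t$ and let $t\downarrow0$, keeping $f_i$, $g_i$ and $b$ fixed. By Lemma 3 the resulting plants belong to $\mathcal C$. Their functions $\Delta_t$ converge locally uniformly to some $\Delta_0\not\equiv0$. The eigenfunction expansion of the Green's function reads

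$$\frac{\phi_t(1,s)}{\Delta_t(s)}=\sum_j\frac{\kappa_j(t)}{s-\lambda_j(t)},\qquad\kappa_j(t)=\frac{\phi_t(1,\lambda_j(t))}{\Delta_t'(\lambda_j(t))}.$$

By (18), the $\kappa_j(t)$ with $j\ne k$ are uniformly bounded. On the other hand $|\kappa_k(t)|\to\infty$, because $\phi_t(1,\mu_k+t)=(f_i/g_i)(\mu_k+t)$. Hence

$$\chi_t/\kappa_k(t)\to Q_2\Delta_0/(s-\mu_k)$$

locally uniformly. The limit vanishes at $\lambda_0>-\alpha$, whereas $\chi_t$ has no zeros in $\operatorname{Re}s>-\alpha$. Hurwitz's theorem gives $Q_2\equiv0$.

By Remark 2 one may assume $b(P_i)=b_+$. The function $\Theta_i=(Q_0+Q_1f_i)/\chi_i$ is holomorphic in $\operatorname{Re}s>-\alpha$. It equals $1$ at every $\lambda_k>-\alpha$ with $k<N$. Multiplying $\Delta_i$ by $\gamma\in[1,b_+/b_-]$ gives another plant in $\mathcal C$, for which (6) becomes $\chi_i\,(\gamma-(\gamma-1)\Theta_i)$. Therefore $\Theta_i$ omits the ray $[b_*,\infty)$, where $b_*=b_+/(b_+-b_-)>1$. Consequently

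$$Z_i=\frac{1-\sqrt{1-\Theta_i/b_*}}{1+\sqrt{1-\Theta_i/b_*}}$$

maps the half-plane into the unit disc. At the eigenvalues just mentioned it takes a value $\beta\in(0,1)$ that depends only on $b_*$. By Montel's theorem, a subsequence converges to a holomorphic function $Z$.

On $[0,\infty)$ both $f_i$ and $\Delta_i/(f_ig_i)$ are positive and increasing. The product formula gives $\Delta_i(0)\ge|\lambda_0|/b_+$. So for $\sigma\ge0$,

$$\frac{1+f_i(\sigma)}{\Delta_i(\sigma)}\le\frac{1+f_i(0)}{\Delta_i(0)}\,\frac{g_i(0)}{g_i(\sigma)}.$$

Since the controller is proper, property 1 implies that $e^{\tau\sigma}Z(\sigma)$ is bounded as $\sigma\to+\infty$. Put $p=s+\alpha$. Apply the Phragmén–Lindelöf theorem to $e^{\tau p}Z$, first in the two quadrants and then in the half-plane. This gives $|Z|\le e^{-\tau\operatorname{Re}p}$.

Let $p_*=\tau^{-1}\log(2/\beta)$. Since $Z=\beta$ at $p=\delta_k=\lambda_k+\alpha>0$, $k<N$, all these $\delta_k$ are smaller than $p_*$. The function $(\beta-Z)/(1-\beta Z)$ is bounded by $1$ and vanishes at these points. At $p=p_*$ it has modulus at least $\beta/3$, because $|Z|\le\beta/2$ there. Dividing by the Blaschke factors yields

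$$\frac\beta3\le\prod_k\frac{p_*-\delta_k}{p_*+\delta_k}\le\exp\Big(-\frac2{p_*}\sum_k\delta_k\Big).$$

This is the assertion. □

*Proof of Theorem 1(b) and (c).* In (b) one may increase $N$ to $\lfloor c\alpha^{3/4}\rfloor$, since this shrinks $\mathcal C_N^0$. For large $\alpha$, Lemma 5 then applies and $\lambda_N<-\alpha$. The sum in Lemma 6 is thus of order $\alpha^{3/2}$. A common controller would give $\alpha^{3/2}\le CN^2\le Cc^2\alpha^{3/2}$, which is false for small $c$.

In (c) one may assume $N\ge1$. Lemmas 5 and 6 would give $0<\lambda_0+\alpha\le C/\tau$ for every $\tau>0$, which is impossible. □

## 7 Example

The plant simulated in [1] has $\rho=1.5$, $a=8$, $q_0=2.5$, $q_1=-2$, $z_0=0.5$ and $\lambda_0\approx3.196$. Its signal model is $D=s^2(s^2+\pi^2)$. With $\kappa=\sqrt{16/3}<\pi$,

$$f(0)=\cos(\kappa/2)+2.5\sin(\kappa/2)/\kappa>0,$$

so the plant is nonresonant. Now drop the prior knowledge that its coefficients are constant, and retain only an interval for $b$. By Theorem 1(c), no finite number of eigenvalues and boundary modes guarantees stabilization. By Theorem 1(a), finitely many modes guarantee output regulation at any prescribed rate once their values at $z_0$ are included.

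## 8 Concluding remarks

Theorem 1 concerns the information contained in modal data. The constants and gains of the regulator (15) have not been optimized, and the lower bounds do not apply to adaptive controllers, which collect further data during operation. It remains open how the threshold changes for errors larger than $e^{-N}$. For applications, the result has to be combined with error bounds for the extraction of (2) from noisy samples.

## Appendix: Proof of Lemma 4

Let $-\nu_j$ be the zeros of $g$. A large constant $A\ge1$ and a small constant $\vartheta>0$ are chosen below. Until then, $c$ and $C$ do not depend on them. Put

$$R=AN^2,\qquad\xi_j=R/\sqrt{\nu_j},\qquad I=\{j:\ \tfrac1{100}\le\xi_j\le N\}.$$

For $j\in I$ the spacings satisfy $l_j:=\xi_j-\xi_{j+1}\asymp\xi_j^2/R$, and hence $l_j\le C/A$.

The zeros with $j\in I$ are moved to $-\tilde\nu_j=-R^2/(\xi_j+h_j)^2$, where $|h_j|\le\vartheta\min(1,\xi_j)$. Their old and new positions lie below $-(AN)^2/4$. This gives the last assertion of the lemma for large $A$. It remains to choose $h=(h_j)$ such that

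$$\mathbf v_k(h)=\sum_{j\in I}\log\frac{\lambda_k+\tilde\nu_j}{\lambda_k+\nu_j}+\tau\lambda_k,\qquad k<N,$$

is independent of $k$.

*Test functions.* For $\omega\in\mathbb R^N$ with $\sum_k\omega_k=0$, define

$$\Psi(\xi)=\sum_{k<N}\omega_k\log\Big(1+\frac{\lambda_k\xi^2}{R^2}\Big),\qquad\Pi(\xi)=\prod_{k<N}\Big(1+\frac{\lambda_k\xi^2}{R^2}\Big).$$

For large $A$ one has $0<\Pi\le1$ and $|\Pi'|\le1$ on $[0,N+1]$. Moreover $\Psi'=2\xi V/(R^2\Pi)$, where $V$ is an even polynomial of degree less than $2N$. The map $\omega\mapsto V$ is linear and injective, and $V(0)=\sum_k\omega_k\lambda_k$. Hence

$$\langle\mathbf v(h),\omega\rangle=\sum_{j\in I}\big(\Psi(\xi_j+h_j)-\Psi(\xi_j)\big)+\tau V(0).\tag{19}$$

With $\operatorname{sinc}\xi=\sin\xi/\xi$, put

$$H_0=V\operatorname{sinc}^{4N}(4\xi/N),\qquad H=H_0\operatorname{sinc}\xi,\qquad w=\Pi\,\operatorname{sinc}^{4N}(4\xi/N)\,\sin\xi.$$

On $[0,N+1]$ one has $|w|\le\min(1,\xi)$ and $|w'|\le C$. Wherever $w\ne0$,

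$$\Psi'=\frac{2\xi^2H}{R^2w}.\tag{20}$$

The quantity $\|\omega\|=\int_0^\infty|H|$ is a norm. Assume $\|\omega\|=1$. The function $H$ is even and entire of exponential type at most $17$. Bernstein's inequality in $L_1$ [21] gives $\int_0^\infty|H'|\le17$, and therefore $|H|\le17$ on $\mathbb R$.

*Localization.* For $|\xi|\ge N$, Chebyshev's growth bound for polynomials gives

$$|V(\xi)|\le(8|\xi|/N)^{2N}\max_{[-N/4,N/4]}|V|.$$

On $[-N/4,N/4]$ one has $\operatorname{sinc}(4\xi/N)\ge\sin1$. Since $1/(2\sin^21)<0.71$, it follows that

$$|H_0(\xi)|\le(0.71N/|\xi|)^{2N}M_0,\qquad|\xi|\ge N,$$

where $M_0=\max_{\mathbb R}|H_0|$. In particular, this maximum is attained in $[-N,N]$. By Bernstein's inequality in $L_\infty$, $|H_0|\ge M_0/2$ on an interval of length $1/16$ around the maximum point. Integrating $|H|$ over this interval shows $M_0\le CN$. Thus $\int_N^\infty|H|=o(1)$ as $N\to\infty$, uniformly in $\omega$. Comparing the Riemann sum with the integral gives, for large $A$ and $N$,

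$$\sum_{j\in I}l_j|H(\xi_j)|\ge1-\frac{17}{100}-\frac CA-o(1)\ge\frac34.\tag{21}$$

*Choice of the displacements.* Let $\operatorname{sat}$ be the saturation to $[-1,1]$, and set

$$h_j(\omega)=\vartheta\,w(\xi_j)\operatorname{sat}\big(N^2H(\xi_j)\big).$$

This is defined and continuous for all $\omega$ with $\sum_k\omega_k=0$.

Let again $\|\omega\|=1$. If $w(\xi_j)\ne0$, then $w(\xi)/w(\xi_j)$ and $\xi/\xi_j$ equal $1+O(\vartheta)$ between $\xi_j$ and $\xi_j+h_j$. The mean value theorem and (20) give

$$\Psi(\xi_j+h_j)-\Psi(\xi_j)\ge\frac{\vartheta l_j}{R}\Big(c|H(\xi_j)|-\frac C{N^2}-C\int_{\xi_j-\vartheta}^{\xi_j+\vartheta}|H'|\Big).$$

If $w(\xi_j)=0$, then $H(\xi_j)=h_j=0$, and the inequality holds as well.

Now sum over $j\in I$. One has $\sum_jl_j\le N$. For each $\xi$, the $l_j$ with $|\xi_j-\xi|\le\vartheta$ add up to at most $2\vartheta+C/A$. Since $V(0)=H(0)$, (19) and (21) yield

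$$\langle\mathbf v(h(\omega)),\omega\rangle\ge\frac\vartheta R\Big(c-\frac CN-C\vartheta-\frac CA\Big)-17\tau.$$

Fix $\vartheta$ small and $A$ large. For large $N$ and $\tau=c/N^2$ with a sufficiently small $c$, the right-hand side is positive.

Project $\mathbf v(h(\omega))$ orthogonally onto the subspace $\sum_k\omega_k=0$. This gives a continuous vector field on the convex body $\|\omega\|\le1$, whose inner product with $\omega$ is positive on the boundary. By Brouwer's theorem the field has a zero. There all $\mathbf v_k$ equal one number $\mathbf v_0$, and

$$E(s)=e^{-\mathbf v_0}\prod_{j\in I}\frac{s+\tilde\nu_j}{s+\nu_j}$$

has the required properties. □

## References

[1] J. Deutscher and J. Zimmer. A Koopman-backstepping approach to data-driven robust output regulation for linear parabolic systems. arXiv preprint, June 2025.

[2] H. Nakao and I. Mezić. Spectral analysis of the Koopman operator for partial differential equations. *Chaos*, 30, 2020.

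[3] T. Suzuki and R. Murayama. A uniqueness theorem in an identification problem for coefficients of parabolic equations. *Proc. Japan Acad. Ser. A*, 56, 1980.

[4] A. Feizmohammadi and Y. Kian. Recovery of Sturm-Liouville operators from partial boundary spectral data and applications. arXiv:2509.04289, 2025.

[5] M. Marletta and R. Weikard. Weak stability for an inverse Sturm–Liouville problem with finite spectral data and complex potential. *Inverse Problems*, 21:1275–1290, 2005.

[6] H. J. van Waarde, J. Eising, H. L. Trentelman and M. K. Camlibel. Data informativity: a new perspective on data-driven analysis and control. *IEEE Trans. Autom. Control*, 65, 2020.

[7] S. W. R. Werner and B. Peherstorfer. On the sample complexity of stabilizing linear dynamical systems from data. arXiv:2203.00474, 2022.

[8] M. Wakaiki. Data informativity for stabilization of discrete-time infinite-dimensional systems. arXiv:2511.16008, 2025.

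[9] D. López-Montero. Data-driven control in infinite-dimensional spaces: fundamental lemma and applications. arXiv:2609.25431, 2026.

[10] R. Katz and E. Fridman. Constructive method for finite-dimensional observer-based control of 1-D parabolic PDEs. *Automatica*, 122, 2020.

[11] B. Li, E. Fridman and G. Weiss. Output regulation for linear parabolic systems using finite-dimensional tracking-error-based control. arXiv:2607.23032, 2026.

[12] H. Hochstadt and B. Lieberman. An inverse Sturm–Liouville problem with mixed given data. *SIAM J. Appl. Math.*, 34, 1978.

[13] K. Mochizuki and I. Trooshin. Inverse problem for interior spectral data of the Sturm–Liouville operator. *J. Inverse Ill-Posed Probl.*, 9, 2001.

[14] V. Pivovarchik. An inverse Sturm–Liouville problem by three spectra. *Integral Equations Operator Theory*, 34, 1999.

[15] F. Gesztesy and B. Simon. On the determination of a potential from three spectra. *Amer. Math. Soc. Transl. Ser. 2*, 189, 1999.

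[16] G. Zames and D. Bensoussan. Multivariable feedback, sensitivity, and decentralized control. *IEEE Trans. Autom. Control*, 28, 1983.

[17] A. Bondarenko, D. Radchenko and M. Viazovska. Optimal asymptotic bounds for spherical designs. *Ann. of Math.*, 178, 2013.

[18] P. P. Khargonekar and A. Tannenbaum. Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty. *IEEE Trans. Autom. Control*, 30, 1985.

[19] R. H. Middleton and D. E. Miller. On the achievable delay margin using LTI control for unstable plants. *IEEE Trans. Autom. Control*, 52, 2007.

[20] G. Freiling and V. Yurko. *Inverse Sturm–Liouville Problems and Their Applications*. Nova Science, 2001.

[21] R. P. Boas. *Entire Functions*. Academic Press, 1954.

*Correction to the citations in Section 1.* The approximate inversion and high-gain idea is due to Zames and Bensoussan [16]. The three-spectra construction is due to Pivovarchik [14] and to Gesztesy and Simon [15].
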